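# A Counting Approach to the Stochastic Optimality of Graph Partitioning Measures

Claude

*Autonomous unpublished manuscript*

**Abstract**—Soundararajan and Sarkar compared the minimum, average, and normalized cuts on a complete graph with independent gamma link weights, of mean $\Omega$ within objects and $\omega<\Omega$ between objects. Their main conclusion is that none of the three measures is optimal, in the stochastic order sense, for all image statistics. Optimality here compares distributions, one pair of partitions at a time. We derive this conclusion, and their minimum cut theorem in full, from one counting inequality. The same inequality shows that their average cut and normalized cut theorems are false as printed, so we prove corrected forms. Let the smallest object have $n\ge2$ of the $N$ features, and let $M=N-n$. The average cut is optimal over the range $(0,\omega N)$ if and only if $\omega M\le\Omega$. Under their hypothesis $6\omega M<\Omega(n-1)$, their form of the normalized cut is optimal over $(0,1/2)$ if and only if $\omega M\le2\Omega$. In this last result, which needs a longer argument, the correct partition may depend on the partition it is compared with.

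**Index Terms**—Perceptual organization, graph partitioning, stochastic orders, gamma distribution.

## 1 INTRODUCTION

Perceptual grouping collects image features into sets that probably come from single objects. One way to do this is to join the features by weighted links and to cut the resulting graph in two, repeatedly. A cut may be scored by its weight (the minimum cut [2]), by its weight relative to the sizes of the sides (the average cut [3]), or by its weight relative to their connectivities (the normalized cut [4]).

When does such a score favor cuts that leave every object whole? Soundararajan and Sarkar [1] state one theorem for each measure and conclude that no measure does so for all image statistics. Can these results be reached by a more direct route? Are their hypotheses the right ones?

We make two contributions. First, we give short proofs of the minimum cut theorem and the main conclusion of [1], both at full strength (Theorems 1 and 3 below). A single inequality, Lemma 2, replaces the matrix formulation, the concavity arguments, and the search among corner partitions.

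Second, we correct the other two theorems of [1]. We cannot prove them as printed, because their ordering assertions are false. Theorem 2 gives the exact condition for the average cut, again by a short proof. Theorem 4 gives the exact condition for the normalized cut under the six-fold hypothesis of [1]. Its proof is longer than the sketch it replaces, and we claim no simplification for it.

Section 2 reviews earlier work. Section 3 contains the short proofs and the counterexample. Section 4, on which nothing else depends, repairs the normalized cut theorem. Section 5 discusses the scope of the results.

## 2 RELEVANT PRIOR WORK

Soundararajan and Sarkar first compared the measures through their expected values [5] and then through stochastic orders [1]. The model and the range-restricted orders used below are theirs. So are the decomposition (1), which appears in the proof of their Lemma 8, and the function $\Lambda$ of Section 3.3. We know of no other proof of their theorems.

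Nadarajah [6] pointed out that the formula in [1] for the mode of the normalized cut is incorrect. We do not use that formula. Our counterexample concerns the ordering assertions themselves.

Several auxiliary facts are known, although we prove each one. Lemma 3 is due to Chojnacki [7] and was extended by Pinelis [8]. The monotonicity in $x$ in Lemma 4 is the star ordering of the gamma family; see van Zwet [9] and Saunders and Moran [10]. The proof of Lemma 7 includes a case of the classical mean-median inequality for beta variables. Quantile coupling and single-crossing arguments are standard [11], as is rounding a cut by majority.

## 3 THEORETICAL ANALYSES

**Definition 1.** There are $K\ge2$ objects $O_1,\dots,O_K$, with $N_1,\dots,N_K$ features. The object $O_1$ is a smallest one. Put $N=\sum_iN_i$, $n=N_1$, and $M=N-n$.

**Assumption 1.** Every two features are linked, and the link weights are independent. A weight is $\mathrm{Gamma}(\Omega)$ within an object and $\mathrm{Gamma}(\omega)$ between objects, where $0<\omega<\Omega$. Here $\mathrm{Gamma}(k)$ has density $x^{k-1}e^{-x}/\Gamma(k)$ and distribution function $F_k$.

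**Definition 2.** A *partition* is specified by one of its sides, a nonempty proper set $S$ of features. It is *correct* if $S$ is a union of objects, and *splitting* otherwise. Put $s=|S|$ and $s_i=|S\cap O_i|$. Let $C$, $A$, and $B$ be the total link weights across the partition, inside $S$, and inside its complement. The measures of [1] are

$$\Sigma_c(S)=C,\qquad \Sigma_{avg}(S)=\frac{NC}{s(N-s)},\qquad \Sigma_{nrm}(S)=\frac{C}{C+A}+\frac{C}{C+B}.$$

**Lemma 1.** *The variables $C,A,B$ are independent gamma variables. Writing their shapes as $\kappa(S),a(S),b(S)$, with shape zero for an empty sum, we have*

$$\kappa(S)=\omega s(N-s)+(\Omega-\omega)\sum_i s_i(N_i-s_i).\tag{1}$$

**Proof.** The three sums involve disjoint sets of links, and the shapes of independent gamma variables add. Of the $s(N-s)$ cut links, $\sum_is_i(N_i-s_i)$ lie within objects. $\square$

In particular, $\kappa(O_1)=\omega nM$. The next lemma compares every partition with this one.

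**Lemma 2.** *Let $s\le N/2$. If $s\ge n$, then $\kappa(S)\ge\kappa(O_1)$, strictly if $S$ is splitting. If $s<n$, then*

$$\kappa(S)-\kappa(O_1)\ \ge\ (n-s)(s\Omega-\omega M),\tag{2}$$

*with equality when $S\subset O_1$.*

**Proof.** If $s\ge n$, use $s(N-s)\ge nM$ in (1). If $s<n$, use $N_i-s_i\ge n-s$ to get

$$\kappa(S)\ge\omega s(N-s)+(\Omega-\omega)s(n-s)=\omega sM+\Omega s(n-s),$$

with equality when $S\subset O_1$. Now subtract $\omega nM$. $\square$

Both sides of a correct partition $T$ have at least $n$ features, so $\kappa(T)\ge\kappa(O_1)$ always holds.

### 3.1 Comparing Random Variables over a Range

**Definition 3.** Let $I$ be an interval. We write $X\le_{st}Y$ on $I$ if $P(X\le t)\ge P(Y\le t)$ for all $t\in I$. We write $X\le_{lr}Y$ on $I$ if the density ratio $f_Y/f_X$ is nondecreasing on $I$. The default interval is $(0,\infty)$.

**Definition 4.** A measure $\Sigma$ is *optimal* on $I$, in either order, if for every splitting $S$ there is a correct $T$ with $\Sigma(T)\le\Sigma(S)$ on $I$ in that order.

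This is the pairwise comparison that the proofs in [1] set out to establish. A counterexample to it also refutes the stronger readings discussed in Section 5.

We need two properties of positive variables with positive densities on $(0,\tau)$. The symbol $\asymp$ denotes equality up to bounded positive factors as $t\to0$.

1. If $X\le_{lr}Y$ on $(0,\tau)$, then $P(Y\le t)/P(X\le t)$ is nondecreasing on $(0,\tau]$, since it is the $f_X$-weighted average of $f_Y/f_X$ over $(0,t)$. If also $P(X\le\tau)\ge P(Y\le\tau)$, it follows that $X\le_{st}Y$ on $(0,\tau]$.
2. If $P(X\le t)\asymp t^k$ and $P(Y\le t)\asymp t^l$ with $l<k$, then the same ratio tends to infinity at zero. Hence neither $X\le_{st}Y$ nor $X\le_{lr}Y$ holds on any interval $(0,\tau)$.

Note that $F_k(t)\asymp t^k$.

### 3.2 Minimum Cut

**Theorem 1.** *If $\omega<\Omega/M$, then $\Sigma_c(O_1)\le_{lr}\Sigma_c(S)$ for every $S$, strictly if $S$ is splitting. Recursive minimization in this order, applied to each part with at least two objects, recovers the $K$ objects. If $\omega>\Omega/M$ and $n\ge2$, the measure is not optimal in either order.*

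**Proof.** The density ratio of $\Sigma_c(S)$ to $\Sigma_c(T)$ is proportional to $t^{\kappa(S)-\kappa(T)}$. Thus the likelihood ratio order is the order of the shapes, and the first assertion follows from Lemma 2. Every minimizing partition is therefore correct.

On passing to either side of a correct partition, $N$ decreases and $n$ does not. So $M$ decreases and the hypothesis persists, which proves the second assertion by induction.

If $\omega M>\Omega$ and $n\ge2$, a single feature of $O_1$ has a smaller shape than every correct partition, by the equality case of (2). Property 2 applies. $\square$

### 3.3 Average Cut

The likelihood ratio comparison for the average cut is the minimum cut comparison with both link means lowered by the same amount. To pass from densities to probabilities, we need one more fact.

**Lemma 3.** *The function $k\mapsto F_k(k)$ is decreasing.*

**Proof.** Substituting $x=ke^{y/\sqrt k}$ turns $x^{k-1}e^{-x}dx$ into a constant multiple of $\exp(-y^2q(y/\sqrt k))\,dy$, where

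$$q(v)=\frac{e^v-1-v}{v^2}=\int_0^1(1-r)e^{rv}\,dr$$

is increasing. As $k$ grows, $\exp(-y^2q(y/\sqrt k))$ decreases for $y<0$ and increases for $y>0$. The fraction of its mass on $y<0$, which is $F_k(k)$, therefore decreases. $\square$

**Theorem 2.** *Put $t_0=0$ if $n=1$ or $\omega M\le\Omega$. Otherwise put $t_0=N(\omega M-\Omega)/(M-1)$, which lies in $(0,\omega N)$.*

1. *For every $S$, $\Sigma_{avg}(O_1)\le_{lr}\Sigma_{avg}(S)$ on $(t_0,\omega N)$.*
2. *If $t_0=0$, then also $\Sigma_{avg}(O_1)\le_{st}\Sigma_{avg}(S)$ on $(0,\omega N]$.*
3. *If $t_0>0$, the measure is not lr-optimal on any open subinterval of $(0,t_0)$, nor st-optimal on any interval $(0,\tau)$.*
4. *The average cut of every correct partition has mean $\omega N$ and mode in $[0,\omega N)$.*

**Proof.** The density $f_S$ of $\Sigma_{avg}(S)$ is proportional to $t^{\kappa(S)-1}e^{-ts(N-s)/N}$. Hence

$$t\frac{d}{dt}\log\frac{f_S(t)}{f_T(t)}=\Lambda_t(S)-\Lambda_t(T),\qquad \Lambda_t(S)=\kappa(S)-\frac tN\,s(N-s).$$

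By (1), $\Lambda_t$ is just $\kappa$ with the parameters $\omega'=\omega-t/N$ and $\Omega'=\Omega-t/N$. For $t_0<t<\omega N$, we have $0<\omega'<\Omega'$, and either $n=1$ or $\omega'M\le\Omega'$. Lemma 2 then shows that $O_1$ minimizes $\Lambda_t$, which is Part 1.

If $t_0=0$, Lemma 2 also gives $k:=\kappa(S)\ge k_1:=\kappa(O_1)$. By Lemma 3 and (1),

$$P(\Sigma_{avg}(O_1)\le\omega N)=F_{k_1}(k_1)\ge F_k(k)\ge F_k(\omega s(N-s))=P(\Sigma_{avg}(S)\le\omega N).$$

Part 2 follows from Property 1.

For $0\le t<t_0$, we have $\omega'M>\Omega'$. By the equality case of (2), a single feature of $O_1$ then has a smaller $\Lambda_t$ than every correct partition. This rules out the likelihood ratio order. At $t=0$ it rules out the stochastic order, by Property 2.

Finally, a correct partition has shape $k=\omega s(N-s)$. Its mean is therefore $\omega N$ and its mode is $\omega N\max(0,1-1/k)$. $\square$

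### 3.4 Failure of All Three Measures

We now prove the main conclusion of [1], using one partition for all three measures.

**Theorem 3.** *If $n\ge3$ and $\omega M>2\Omega$, none of the three measures is optimal, in either order, on any interval $(0,\tau)$. For fixed $\omega$ and $\Omega$, this happens whenever all the objects are sufficiently large.*

**Proof.** Let $S$ consist of two features of $O_1$. By Lemma 2, $\kappa(S)<\kappa(O_1)\le\kappa(T)$ for every correct $T$. All these partitions have at least two features on each side. By Property 2, it suffices to show that $P(\Sigma\le t)\asymp t^\kappa$ for such partitions.

This is clear for $\Sigma_c$ and $\Sigma_{avg}$. For the normalized cut and $t\le1/2$,

$$F_\kappa(t/2)\,P(A\ge1,\,B\ge1)\le P(\Sigma_{nrm}\le t)\le P(C\le2tA)\le\frac{(2t)^\kappa E[A^\kappa]}{\Gamma(\kappa+1)}.\tag{3}$$

Both bounds are of order $t^\kappa$. $\square$

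**Corollary 1.** *The ordering assertions of Theorems 2 and 3 of [1] are false, even under the six-fold hypothesis of the latter,*

$$6\omega M<\Omega(n-1).\tag{4}$$

**Proof.** Those theorems assert optimality on $(0,\omega N)$ and $(0,1/2)$, respectively. Take two objects of 15 features each, with $\Omega=7$ and $\omega=1$. Then (4) reads $90<98$, and Theorem 3 applies because $15>14$. $\square$

In this example, the correct partition has shape 225, while a pair of features from one object has shape 212. One invalid step in both arguments of [1] is the inference of a likelihood ratio ordering from an ordering of means.

## 4 NORMALIZED CUT UNDER THE SIX-FOLD HYPOTHESIS

We show that, under (4), the obstruction in Theorem 3 is the only one. Write $Z(\kappa,a,b)$ for $C/(C+A)+C/(C+B)$, where $C,A,B$ are independent gamma variables with shapes $\kappa,a,b$. Adding independent gamma variables shows that $Z$ increases stochastically with $\kappa$ and decreases with $a$ and $b$.

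### 4.1 Comparing Two Normalized Cuts

**Lemma 4.** *Fix $u>0$, and define $\lambda(k,x)$ by $F_k(\lambda(k,x)x)=F_{k+u}(x)$. Then $\lambda$ is nondecreasing in both $k>0$ and $x>0$.*

**Proof.** Give $(y,v)\in(0,\infty)^2$ the density proportional to $y^{k-1}v^{u-1}e^{-x(y+v)}$. For any $\ell>0$,

$$F_{k+u}(x)-F_k(\ell x)=P(y>\ell,\ y+v\le1)-P(y\le\ell,\ y+v>1).$$

Take $\ell=\lambda(k,x)$, so that the two events are equally likely. Passing to $k'\ge k$ and $x'\ge x$ multiplies the density, up to a constant, by

$$(y/\ell)^{k'-k}e^{(x'-x)(1-y-v)}.$$

This factor is at least 1 on the first event and at most 1 on the second. Thus $F_{k'+u}(x')\ge F_{k'}(\ell x')$, that is, $\lambda(k',x')\ge\ell$. $\square$

**Lemma 5.** *If $a,b\ge\kappa>0$ and $u>0$, then $Z(\kappa,a,b)\le_{st}Z(\kappa+u,a+u,b+u)$ on $(0,1/2]$.*

**Proof.** Let $C,A,B$ have the larger shapes. The variables

$$C'=\lambda(\kappa,C)C,\qquad A'=\lambda(a,A)A,\qquad B'=\lambda(b,B)B$$

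are independent gamma variables with shapes $\kappa,a,b$. If the normalized cut formed from $C,A,B$ is at most $1/2$, then $C\le A$ and $C\le B$. Lemma 4 gives $C'/A'\le C/A$ and $C'/B'\le C/B$. The normalized cut formed from $C',A',B'$ is therefore no larger. $\square$

### 4.2 Comparing a Normalized Cut with One Beta Variable

**Lemma 6.** *Let $a,b\ge3\kappa>0$ and $Z=Z(\kappa,a,b)$.*

1. *If $k\ge\kappa$, then $Z\le_{lr}\mathrm{Beta}(k,k/2)$ on $(0,1/2)$.*
2. *If $\kappa\ge1$, the density of $Z$ is strictly decreasing on $(z_0,2)$ for some $z_0<1/2$.*

**Proof.** The pair $(p,q)=(A/C,B/C)$ has density proportional to $p^{a-1}q^{b-1}(1+p+q)^{-(a+b+\kappa)}$. Substitute $1/(1+p)=zw$ and $1/(1+q)=z\bar w$, where $\bar w=1-w$, so that $z$ is the value of $Z$. On the region $0<w<1$, $0<z<1/\max(w,\bar w)$, the joint density is

$$h(z,w)=c(w)\,z^{\kappa-1}(1-zw)^{a-1}(1-z\bar w)^{b-1}(1-zw\bar w)^{-(a+b+\kappa)},$$

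where $c(w)$ does not depend on $z$. With the increasing convex function $\phi(r)=r/(1-zr)$,

$$\partial_z\log h=\frac{\kappa-1}{z}-(a-1)\phi(w)-(b-1)\phi(\bar w)+(a+b+\kappa)\phi(w\bar w).$$

We have $w\bar w\le\min(w,\bar w,1/4)$. So lowering $a$ and $b$ to $3\kappa$ can only increase this expression, and

$$\partial_z\log h\le\frac{\kappa-1}{z}+(1-3\kappa)\sigma+\frac{7\kappa}{4-z},\qquad \sigma:=\phi(w)+\phi(\bar w)\ge\frac2{2-z}.\tag{5}$$

For $z<1/2$, we have $1\le\sigma\le1/(1-z)$ and $7/(4-z)\le2$. Hence

$$\partial_z\log h\le\frac{\kappa-1}{z}+\frac1{1-z}-\kappa\le\frac{k-1}{z}+\frac1{1-z}-k\le\frac{k-1}{z}-\frac{k/2-1}{1-z}.$$

The last expression is the logarithmic derivative of the beta density. Thus $h(z,w)$ divided by that density is nonincreasing in $z$. Integrating over $w$ proves Part 1.

For $\kappa\ge1$, inserting the lower bound for $\sigma$ in (5) gives

$$\partial_z\log h\le\frac{8(\kappa-1)(1-2z)-z(2+3z)}{z(2-z)(4-z)}.$$

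This is negative on some interval $(z_0,2)$ with $z_0<1/2$. Since the range of $w$ can only shrink as $z$ grows, integration proves Part 2. $\square$

**Lemma 7.** *If $a,b\ge3\kappa>0$ and $k\ge\kappa$, then $Z(\kappa,a,b)\le_{st}\mathrm{Beta}(k,k/2)$ on $(0,1/2]$.*

**Proof.** By Lemma 6 and Property 1, only the point $1/2$ needs checking. For independent $\mathrm{Gamma}(k/2)$ variables $Y_1,Y_2,Y_3$, symmetry gives

$$P(\mathrm{Beta}(k,k/2)\le1/2)=P(Y_1+Y_2\le Y_3)\le1/3.$$

It remains to show that $P(Z\le1/2)\ge1/3$, and we may take $a=b=3\kappa$. Put $G(y)=P(A\ge3y)$ and $H(y)=P(C\ge y)$. Then

$$P(Z\le1/2)\ge P(A\ge3C,\ B\ge3C)=E[G(C)^2].$$

Apply Lemma 4 with $u=2\kappa$. The difference $G(y)-H(y)$ has the sign of $1-3\lambda(\kappa,3y)$. It is therefore nonnegative before some $y_0\in[0,\infty]$ and nonpositive afterward. Since $G+H$ decreases, $G^2-H^2\ge c\,(G-H)$ with $c=(G+H)(y_0)\ge0$. As $H(C)$ is uniform on $(0,1)$,

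$$E[G(C)^2]-\tfrac13\ \ge\ c\left(P(A\ge3C)-\tfrac12\right).$$

Finally, $\log(3C/A)$ has density proportional to $\psi(y)^{-4\kappa}$, where $\psi(y)=e^{3y/4}+3e^{-y/4}$. For $y\ge0$,

$$\psi(y)-\psi(-y)=(e^{y/4}-e^{-y/4})^3\ge0.$$

Hence $P(A\ge3C)\ge1/2$. $\square$

### 4.3 Choosing the Correct Partition

**Lemma 8.** *Assume (4) and $\omega M\le2\Omega$. Suppose that $S$ is splitting and that each of its sides contains more than half of some object. Then there is a correct $T$ such that $u=\kappa(S)-\kappa(T)$ is positive, $a(S)\le a(T)+u$, and $b(S)\le b(T)+u$.*

**Proof.** Take the split objects one at a time, and move the smaller piece of each across the partition. In a tie, move the piece whose side currently has no more features of other objects than the opposite side has. Strict majorities never move, so we end with a correct partition $T$ with two nonempty sides.

Consider moving $r$ features of $O_i$. Let the other objects have $p$ features on the side being left and $q$ on the opposite side, so that $p+q\le M$. The cut shape falls by

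$$u_i=r\,[\Omega(N_i-r)+\omega(q-p)].$$

The internal shape of the side being left falls by

$$v_i=r\,[\Omega(r-1)/2+\omega p]\ge0,$$

and that of the other side rises. It suffices to show that $u_i>v_i$ and to sum over the moves. We have

$$(u_i-v_i)/r=\Omega(2N_i-3r+1)/2-\omega(2p-q).$$

If $r\le(N_i-1)/2$, the two hypotheses bound the first term from below by

$$\tfrac14\Omega(n-1)+\tfrac32\Omega>\tfrac32\omega M+\tfrac34\omega M>2\omega M\ge\omega(2p-q).$$

If $r=N_i/2$, then $p\le q$, and the first term is $\Omega(N_i+2)/4>\omega M\ge\omega(2p-q)$. $\square$

**Theorem 4.** *Assume (4).*

1. *The measure $\Sigma_{nrm}$ is st-optimal on $(0,1/2)$ if and only if $\omega M\le2\Omega$.*
2. *For every correct $T$, the mean of $\Sigma_{nrm}(T)$ is less than $1/2$. If $\kappa(T)\ge1$, so is every mode. If $\kappa(T)<1$, the density is unbounded at zero.*

**Proof.** For a correct $T$, (4) gives

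$$a(T)\ge\Omega|T|(n-1)/2>3\omega|T|M\ge3\kappa(T),$$

and likewise $b(T)>3\kappa(T)$. The mean, $\kappa/(\kappa+a)+\kappa/(\kappa+b)$, is thus less than $1/2$. Lemma 6 and (3) give the rest of Part 2.

If $\omega M>2\Omega$, then (4) forces $n\ge3$, and Theorem 3 rules out optimality. Now let $\omega M\le2\Omega$, and let $S$ be splitting.

Suppose first that each side contains more than half of some object. Take $T$ and $u$ from Lemma 8. By Lemma 5 and the monotonicity of $Z$,

$$\Sigma_{nrm}(T)\le_{st}Z(\kappa(T)+u,\ a(T)+u,\ b(T)+u)\le_{st}\Sigma_{nrm}(S)\quad\text{on }(0,1/2].$$

Otherwise, after exchanging sides if necessary, $s_i\le N_i/2$ for all $i$. Take $T=O_1$. If $s=1$, then $\Sigma_{nrm}(S)\ge1$, and there is nothing to prove. If $s\ge2$, Lemma 2 gives $k:=\kappa(S)\ge\kappa(O_1)$. Within each object, a feature of $S$ has no more neighbors inside $S$ than outside it. Summing link shapes over the features of $S$ gives $2a(S)\le k$. By Lemma 7,

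$$\Sigma_{nrm}(O_1)\le_{st}\mathrm{Beta}(k,k/2)\le_{st}\mathrm{Beta}(k,a(S))\le_{st}\Sigma_{nrm}(S)\quad\text{on }(0,1/2].$$

The last step holds because $C/(C+A)$ is one of the two terms of $\Sigma_{nrm}(S)$. $\square$

## 5 CONCLUSIONS, IMPLICATIONS, AND REMARKS

The minimum cut theorem, the exact range for the average cut, and the failure of all three measures come from the sign of $(n-s)(s\Omega-\omega M)$. Apart from the normalized cut of a single feature, neither normalization changes the exponent $\kappa$ of the lower tail. This explains the thresholds $\Omega$ and $2\Omega$. The failures may occur at very small probabilities, so they do not contradict the empirical findings of [1].

One might hope for a stronger notion of optimality than Definition 4. Three natural candidates are false.

First, a correct partition cannot be compared with the *minimum* over all splitting partitions, as Property 6 of [1] would suggest. Let $n\ge2$, and let $W$ be the total link weight. Averaging over single features shows that the least splitting value of $\Sigma_c$ is at most $2W/N\le W/2$. This variable has a lighter upper tail than any $\Sigma_c(T)$. None of the theorems here should be read as guaranteeing recovery on a sampled graph.

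Second, the comparison need not hold for *every* correct partition. Four objects of two features each, with $\Omega=7$ and $\omega=1$, satisfy the hypothesis of Theorem 1. Yet a balanced correct partition has shape 16, and a single feature has shape 13.

Third, in Theorem 4, one $T$ need not serve for all $S$, although it does when $K=2$. Take object sizes $2,2,L,L$, with $\Omega=13$, $\omega=1/L$, and $L$ large. Both (4) and $\omega M\le2\Omega$ hold. A set with one feature from each small object has shape at most 31, whereas separating the large objects costs at least $L$. By (3), a common $T$ would therefore have one side within the small objects. That side has $\kappa\ge4$ and $a\le27$, so $P(\Sigma_{nrm}(T)>1/2)$ stays bounded away from zero. But a large object together with one feature of a small object has mean normalized cut $O(1/L)$, so the comparison fails near $1/2$.

Two questions remain open. We have not characterized the optimality of the normalized cut when (4) fails. We have also followed [1] in counting each internal link once, whereas [4] counts it twice. Theorem 3 holds for both conventions, with $A,B$ replaced by $2A,2B$ in (3), but we have proved Theorem 4 only for the first.

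## REFERENCES

[1] P. Soundararajan and S. Sarkar, "An In-Depth Study of Graph Partitioning Measures for Perceptual Organization," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 25, no. 6, 2003.

[2] Z. Wu and R. Leahy, "An Optimal Graph Theoretic Approach to Data Clustering: Theory and Application to Image Segmentation," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 15, no. 11, pp. 1101-1113, 1993.

[3] S. Sarkar and P. Soundararajan, "Supervised Learning of Large Perceptual Organization: Graph Spectral Partitioning and Learning Automata," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 22, no. 5, pp. 504-525, 2000.

[4] J. Shi and J. Malik, "Normalized Cuts and Image Segmentation," *Proc. IEEE Conf. Computer Vision and Pattern Recognition*, pp. 731-737, 1997.

[5] P. Soundararajan and S. Sarkar, "Investigation of Measures for Grouping by Graph Partitioning," *Proc. IEEE Conf. Computer Vision and Pattern Recognition*, pp. 239-246, 2001.

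[6] S. Nadarajah, note on the mode of the normalized cut, *Fundamenta Informaticae*, vol. 86, nos. 1-2, pp. 169-173, 2008.

[7] W. Chojnacki, "Some Monotonicity and Limit Results for the Regularised Incomplete Gamma Function," *Annales Polonici Mathematici*, vol. 94, pp. 283-291, 2008.

[8] I. Pinelis, "Monotonicity Properties of the Gamma Family of Distributions," arXiv:2012.13578, 2020.

[9] W.R. van Zwet, *Convex Transformations of Random Variables*. Mathematisch Centrum, 1964.

[10] I.W. Saunders and P.A.P. Moran, "On the Quantiles of the Gamma and F Distributions," *J. Applied Probability*, vol. 15, pp. 426-432, 1978.

[11] M. Shaked and J.G. Shanthikumar, *Stochastic Orders and Their Applications*. Academic Press, 1994.
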